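# Minkowski functionals of a binary image cannot distinguish complete spatial randomness from zero entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $k$ we construct a stationary, isotropic and mixing point process in the plane with two properties. Each of its binary images has entropy zero. Yet in every compact convex window, the Minkowski functionals of these images, at all thresholds and for any $k$ grids, have exactly the same joint distribution as under a Poisson process. Every test of complete spatial randomness based on them therefore has power equal to its size, at every sample size. The same process matches any $k$ statistics from a list that includes counts in convex sets and Betti numbers of unions of discs. These facts follow from a general inequality. We assign to a family of statistics an information rate $\rho$ per unit area and show that all their Poisson distributions are reproduced by a process of entropy at most $\rho$. The bound is sharp. It extends to null models that are finite-range, motion-equivariant functions of Poisson noise and satisfy two moment conditions.

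## 1 Introduction

In astronomy, ecology and materials science, the first question about a point pattern is whether it has any structure at all. The hypothesis $H_0$ of complete spatial randomness (CSR) states that the points come from a homogeneous Poisson process. Most tests of $H_0$ reduce the data to a geometric summary; see Fend and Redenbach (2025) for a review.

Ebner, Henze, Klatt and Mecke (2018) divide the window into $m^2$ bins and colour a bin black if it holds at least $c$ points. They then use the area, the perimeter and the Euler characteristic of the black set. These Minkowski functionals depend on correlations of all orders. In simulations they detect the process of Baddeley and Silverman (1984), which has the Poisson $K$-function, and so do the ring-based functionals of Pabst, Klatt and Mecke (2026). Ebner et al. left open whether their tests are consistent against alternatives with dependent points. They proposed to gain power by combining all thresholds and by choosing the parameters from the data.

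It has long been known that some Poisson properties can be imitated. For counts in intervals see Shepp's example in Goldman (1967) and Szász (1970), and for counts in planar convex sets see Moran (1976). Bedford and van den Berg (1997) treat the $J$-function on the line, and Hug, Thäle and Weil (2015) treat factorial moments of bounded order. Closest in spirit to the present paper is Flaminio (1993), who constructed mixing sequences of zero entropy in which any $k$ terms are independent. Such examples prescribe a mean function, the counts in boundedly many sets, or correlations of bounded order. This does not control the distribution of a Minkowski functional, which involves all $m^2$ bins for arbitrary $m$. In the opposite direction, Ferrari et al. (2026) show that a single summary identifies the Poisson process under association assumptions.

We answer the consistency question in the negative, and in a strong form. For every fixed $k$ there is one stationary, isotropic, mixing process for which the Minkowski functionals at all thresholds and any $k$ bin sizes have *exactly* their joint null distribution, in every compact convex window. This process has entropy zero. Its points in any bounded set are determined by the points outside, and it is independent of every Poisson process with which it is jointly stationary (Theorem 7.1).

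The reason is not special to Minkowski functionals. We define the *information rate* $\rho$ of a family of statistics. It measures how much, per unit area, the statistics need to know about the contents of a large square. Our main result, Theorem 6.1, says that all their distributions can be reproduced by a process of entropy at most $\rho$. Thus a summary cannot certify more randomness than it carries. The theorem holds for finite-range, motion-equivariant functions of Poisson noise under two moment conditions, a class that includes the Matérn cluster and hard-core models. The bound is attained (Proposition 6.2), and many summaries in use have $\rho=0$ (Theorem 3.1).

The proof borrows ideas from discrete mathematics. Our rate resembles the connection rank of Freedman, Lovász and Schrijver (2007). That limited communication across a cut allows one to save randomness is the principle of Impagliazzo, Nisan and Wigderson (1994). Few linear constraints can be met on a small sample space, as in Koller and Megiddo (1994). We must meet a continuum of constraints exactly, which we achieve by conditioning on a finite set of candidate points. A sampling argument of Clarkson (1995) and Calafiore and Campi (2005) then lets us choose the small sample space independently of this conditioning.

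Section 2 defines the information rate, and Section 3 computes it for geometric summaries. Section 4 contains the sampling lemma, which is used in Section 5 to lower the entropy over a bounded range of bin sizes. The main theorem and its sharpness are proved in Section 6. Section 7 treats tests of CSR, and Section 8 lists limitations and open problems.

## 2 Binary images, entropy and the information rate

A *pattern* is a locally finite subset of $\mathbb R^2$, so all point processes are simple. We write $B(x,r)$ for the closed disc and $\stackrel{\mathcal D}{=}$ for equality in distribution. A *motion* is a rotation followed by a translation.

A *grid* of mesh $h$ is the image under a motion of the squares $h(i+[0,1)^2)$, $i\in\mathbb Z^2$, which we call *pixels*. The *count map* of a pattern lists the numbers $Y_i$ of points in the pixels. The *binary image* with threshold $c\in\mathbb N$ is $Z_i=\mathbf 1\{Y_i\ge c\}$. The *black set* is the union of the closed pixels with $Z_i=1$.

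For a stationary point process $\xi$, let $Z^{h,c}[s]$ be the binary image on the $s^2$ pixels that make up $[0,sh)^2$. With $H$ denoting Shannon entropy, put
$$
\operatorname{Ent}(\xi):=\sup_{h>0,\ c\in\mathbb N}\ \inf_{s\in\mathbb N}\ \frac{H(Z^{h,c}[s])}{(sh)^2}.
$$
By subadditivity the infimum is a limit, the entropy of the image per unit area. A Poisson process has $\operatorname{Ent}=\infty$, as one sees by taking $c=1$ and $h\to0$.

A *statistic* is a map from finite patterns to a standard Borel space. A *family* $\mathcal T$ of statistics is always indexed by a standard Borel space and is jointly Borel in the index and the pattern. We write $\mathcal T^{(k)}$ for the family of all maps
$$
\varphi\mapsto\big(T_1(\varphi\cap W_1),\dots,T_k(\varphi\cap W_k)\big),
$$
where $T_i\in\mathcal T$ and the windows $W_i$ are compact and convex. A statistic that depends only on the points in some bounded set, as these do, is called *windowed*. It is defined for infinite patterns as well.

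For a large integer $L$ let $Q=[0,L)^2$, $M=(\log L)^2$ and $n=ML^2$. A finite set $U\subset Q$ is *sparse* if each unit cell $C_z=z+[0,1)^2$, $z\in\mathbb Z^2$, contains at most $M$ of its points. Then $|U|\le n$. Let $\Omega(U)$ consist of all $\omega\subset U$ whose points have distance at least $L^{-2}$ from each other and from $\partial Q$.

**Definition 2.1.** A *trace* of $\mathcal T$ on $U$ is a set
$$
\{\omega\in\Omega(U):\ T(g(\omega\cup\zeta))=v\},
$$
where $T\in\mathcal T$, $g$ is a motion, $\zeta$ is a finite pattern outside $Q$, and $v$ is any value. Let $d_L(\mathcal T)$ be the maximum, over sparse $U$, of the dimension of the real linear span of the indicator functions of all traces. The *information rate* of $\mathcal T$ is
$$
\rho(\mathcal T):=\limsup_{L\to\infty}L^{-2}\log d_L(\mathcal T).
$$

We bound $d_L$ as follows. Call a map $D$ on $\Omega(U)$ a *digest* for $(T,g)$ if $T(g(\omega\cup\zeta))$ is a function of $D(\omega)$ and $\zeta$. The corresponding traces are then unions of level sets of $D$. So if $N_1$ maps, each with at most $N_2$ values, provide digests for all $(T,g)$, the dimension is at most $N_1N_2$.

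**Lemma 2.2.** *We have $\rho(\mathcal T\cup\mathcal T')=\max\{\rho(\mathcal T),\rho(\mathcal T')\}$ and $\rho(\mathcal T^{(k)})\le k\rho(\mathcal T)$.*

**Proof:** The first assertion holds because $d_L$ is monotone and subadditive. For the second we show that, for sparse $U$,
$$
\#\{U\cap W:\ W\text{ compact and convex}\}\le e^{O(ML)}. \tag{1}
$$
In each row of unit cells of $Q$, the cells contained in $W$ form an interval, and so do the cells that meet $W$. There are $e^{O(L\log L)}$ choices for these intervals. A cell that meets $W$ but is not contained in it touches the boundary of the convex set $W\cap\overline Q$. This boundary has length at most $4L$, so there are $O(L)$ such cells. They hold $O(ML)$ points of $U$, and (1) follows.

A trace of $T(\,\cdot\cap W)$ is the preimage of a trace of $T$ under $\omega\mapsto\omega\cap g^{-1}W$. This map sends $\Omega(U)$ into itself and depends only on $U\cap g^{-1}W$. The indicator of a trace of a $k$-tuple is a product of $k$ indicators of such preimages. Hence $d_L(\mathcal T^{(k)})\le (e^{O(ML)}d_L(\mathcal T))^k$. $\square$

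## 3 Minkowski functionals have information rate zero

Fix an integer $w\ge2$. A *patch* is a square of $w\times w$ pixels. The *histogram* $F_\Gamma(\varphi)$ of a finite pattern $\varphi$ on a grid $\Gamma$ records, for each nonzero $w\times w$ array, the number of patches on which the count map equals that array.

Area, perimeter and Euler characteristic of the black set are sums of contributions of $2\times2$ squares of pixels, and white squares contribute nothing (Ebner et al., 2018, Table 1). Each such square is the upper left corner of exactly one patch. Thus $F_\Gamma$ determines the Minkowski functionals at all thresholds simultaneously, as well as the number of points.

Let $\mathcal T_w$ be the family of the following statistics.

- **(S1)** The number of points.
- **(S2)** The set of points within distance $w$ of a circle with any centre and any radius $r\ge0$. For $r=0$ this is the complete pattern in a disc of radius $w$.
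- **(S3)** The sequence $(F_{\Gamma_j})_{j\ge0}$, where $\Gamma_0$ is any grid and $\Gamma_j$ arises by dividing each of its pixels into $4^j$ equal squares.
- **(S4)** The numbers of components and holes of the black set, for any grid and any threshold, or of the union of the discs $B(x,r)$ around the points, for any $r>0$.
- **(S5)** For any $r\le w$, the number of pairs at distance at most $r$ and the number of points with no other point within distance $r$.

**Theorem 3.1.** *For every $w\ge2$ we have $\rho(\mathcal T_w)=0$.*

**Proof:** Fix a sparse $U$. Constants may depend on $w$. The motion $g$ can be absorbed into the circle or the grid, so we omit it. By Lemma 2.2 we may treat the cases separately. In each case we find digests with $\log(N_1N_2)=o(L^2)$.

Put $b=4w\sqrt L$. Let $U_\partial$ be the set of points of $U$ within distance $b$ of $\partial Q$, and let $\omega_\partial=\omega\cap U_\partial$. Then $|U_\partial|=O(ML^{3/2})$, and every point of $\omega$ within distance $b$ of $\zeta$ lies in $\omega_\partial$.

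*(S1) and (S2).* For (S1) use $|\omega|$. For (S2) use $\omega\cap A$, where $A$ is the $w$-neighbourhood of the circle. The part of the circle within distance $w$ of $Q$ lies on a convex curve of length $O(L)$, so $|U\cap A|=O(ML)$. Moreover, $U\cap A$ is a difference of two sets counted in (1). Thus $N_1N_2\le e^{O(ML)}$.

*(S3).* Put $h_0=L^{-2}/(4w)$. On a grid of mesh $h$, the pixel containing $x$ has index
$$
\big(\lfloor\alpha x_1+\beta x_2+\gamma_1\rfloor,\ \lfloor-\beta x_1+\alpha x_2+\gamma_2\rfloor\big),
$$
where $\alpha^2+\beta^2=h^{-2}$ and, after renumbering the pixels, $\gamma_1,\gamma_2\in[0,1)$. If $h\ge h_0$, the indices of points of $U$ are $O(L^3)$. The *index map* $U\to\mathbb Z^2$ is therefore determined by the signs of $O(nL^3)$ affine functions of $(\alpha,\beta,\gamma_1,\gamma_2)$. Since $q$ affine functions on $\mathbb R^4$ have $O(q^4)$ sign patterns,
$$
\text{the grids of mesh }h\ge h_0\text{ induce only }L^{O(1)}\text{ index maps on }U. \tag{2}
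$$

We distinguish three ranges of $h$. If $h<h_0$, a patch that contains a point of $\omega$ contains no other point of $\omega\cup\zeta$. Hence $|\omega|$ is a digest for $F_\Gamma$.

If $h>\sqrt L$, only $O(L)$ pixels meet $Q$. The count map of $\omega$ is a digest with at most $(n+1)^{O(L)}$ values. It also serves for all coarser grids of the sequence.

If $h_0\le h\le\sqrt L$, then
$$
F_\Gamma(\omega\cup\zeta)-F_\Gamma(\omega)=F_\Gamma(\omega_\partial\cup\zeta)-F_\Gamma(\omega_\partial). \tag{3}
$$
Indeed, a patch without a point of $\zeta$ contributes zero to both sides. A patch with a point of $\zeta$ contains no point of $\omega\setminus\omega_\partial$, because its diameter is at most $b$. So $(\omega_\partial,F_\Gamma(\omega))$ is a digest.

To count the values of $F_\Gamma(\omega)$, put $\kappa=1/(w^2+1)$ and $q=\lceil n^\kappa\rceil$. There are $q^{w^2}$ arrays with all entries below $q$, and each nonzero one occurs at most $w^2n$ times. At most $w^2n/q$ patches have an entry of $q$ or more, and each of them shows one of at most $(n+1)^{w^2}$ arrays. Hence $F_\Gamma(\omega)$ has at most $\exp(O(n^{1-\kappa}\log n))$ values.

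Only $O(\log L)$ grids of the sequence lie in the middle range. A digest for the whole sequence consists of $|\omega|$, of $\omega_\partial$, of the histograms of $\omega$ on these grids, and of its count map on the finest grid of mesh above $\sqrt L$, if there is one. By (2) we have $N_1\le L^{O(\log L)}$, and
$$
\log N_2=O\big(ML^{3/2}+n^{1-\kappa}(\log L)^2\big)=o(L^2).
$$

*(S4).* Write $X(\varphi)$ for the black set or the union of discs. The number of holes is the number of components minus the Euler characteristic $\chi$. For black sets, $|\omega|$ is a digest if $h<h_0$, and the count map is a digest if $h>\sqrt L$.

Now suppose $h_0\le h\le\sqrt L$ for black sets, or $r\le2\sqrt L$ for discs. Then
$$
X(\omega\cup\zeta)=X(\omega)\cup X(\omega_\partial\cup\zeta),\qquad X(\omega)\cap X(\omega_\partial\cup\zeta)=X(\omega_\partial).
$$
For discs this holds because a disc around a point of $\omega\setminus\omega_\partial$ meets no disc around a point of $\zeta$. For black sets it holds because a pixel that contains a point of $\zeta$, or touches such a pixel, contains no point of $\omega\setminus\omega_\partial$.

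The Euler characteristic is additive. The components of the union arise by gluing the components of the two parts along those of $X(\omega_\partial)$. We therefore obtain a digest by recording $\omega_\partial$, the Euler characteristic and the number of components of $X(\omega)$, and which components of $X(\omega_\partial)$ are joined in $X(\omega)$. Since $|\chi(X(\omega))|=O(n^2)$, this digest has at most $\exp(O(ML^{3/2}\log L))$ values.

For black sets, the digest depends only on the index map and on $c$, and all $c>n$ give the same digest. For discs, it depends only on the nerve of the discs around $U$. By Helly's theorem the nerve is determined by its edges and triangles. It increases with $r$, so there are $O(n^3)$ nerves. In both cases $N_1\le L^{O(1)}$.

It remains to treat discs with $r>2\sqrt L$. We use cones as in Yao (1982). Partition $Q$ into $O(L)$ squares $S$ of diameter at most $\sqrt L$, and consider the eight unit vectors $e$ at multiples of $45^\circ$. Call $x\in\omega\cap S$ *exposed in direction $e$* if there is no other $x'\in\omega\cap S$ for which $x'-x$ makes an angle of at most $30^\circ$ with $e$. Let $\omega^\circ$ be the set of points exposed in some direction.

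Two points of $S$ that are exposed in direction $e$ and lie in a common strip of width one parallel to $e$ differ by at most $\sqrt3$ in that direction. So each $S$ contains $O(M\sqrt L)$ exposed points, and $\omega^\circ$ takes at most $\exp(O(ML^{3/2}\log L))$ values. It suffices to show that $X(\omega)=X(\omega^\circ)$, because $\omega^\circ$ is then a digest for all these radii.

Let $y$ be within distance $r$ of $\omega\cap S$, and let $x$ be a nearest point of $\omega\cap S$. If $|x-y|\le\sqrt L$, then $y$ is within distance $r$ of every point of $S$, and a maximizer of $\langle\cdot,e\rangle$ on $\omega\cap S$ is exposed. If $|x-y|>\sqrt L$, choose $e$ within $22.5^\circ$ of $y-x$. For a point $x'$ as in the definition, $x'-x$ would make an angle below $60^\circ$ with $y-x$, so that
$$
|x'-y|^2<|x-y|^2-|x-y|\,|x'-x|+|x'-x|^2<|x-y|^2 .
$$
This is impossible, and $x$ is exposed. In both cases $y\in X(\omega^\circ)$.

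*(S5).* For either count, the change caused by adding $\zeta$ involves only points of $\omega$ within distance $2r\le b$ of $\zeta$. Hence the analogue of (3) holds. The counts of $\omega$ take $O(n^2)$ values each. They depend on $r$ only through the graph of $r$-close pairs in $U$, and there are $O(n^2)$ such graphs. $\square$

## 4 Exact matching on a random codebook

Let $\pi$ be a strictly positive probability vector on a finite set $\mathcal X$, and let $\mathcal X_0\subset\mathcal X$. Let $V$ be a linear space of real functions on $\mathcal X_0$ that contains the constants and has dimension at most $K$. Call a probability vector $\mu$ *admissible* if $\mu=\pi$ outside $\mathcal X_0$ and
$$
\sum_{x\in\mathcal X_0}f(x)\mu(x)=\sum_{x\in\mathcal X_0}f(x)\pi(x)=:\pi(f)\qquad\text{for all }f\in V.
$$
For $G\subset\mathcal X$, let $\alpha(G)$ be the maximum of $\mu(G\cap\mathcal X_0)$ over admissible $\mu$. The point of the next lemma is that $G$ is chosen without knowledge of $\mathcal X_0$ and $V$.

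**Lemma 4.1.** *If $G$ is the set of values of $N$ independent draws from $\pi$, then*
$$
\mathbb E\,\alpha(G)\ge\pi(\mathcal X_0)-\frac K{N+1}.
$$

**Proof:** We may assume $\mathcal X_0\neq\emptyset$. Linear programming duality gives
$$
\alpha(G)=\min\{\pi(f):\ f\in V,\ f\ge0,\ f\ge1\text{ on }G\cap\mathcal X_0\}.
$$
Order functions lexicographically by $(\pi(f),\pi(f^2))$. By compactness and strict convexity, the feasible set has a unique least element $f_G$. Since $f_G\ge0$,
$$
\alpha(G)\ge\pi(\mathcal X_0)-\pi\{x\in\mathcal X_0:\ f_G(x)<1\}. \tag{4}
$$

Take $N+1$ independent draws $x_1,\dots,x_{N+1}$, and let $f^*$ be the least element for the whole sample. Put $E_i=\{f\in V:f(x_i)\ge1\}$ if $x_i\in\mathcal X_0$, and $E_i=V$ otherwise. Let $E_0$ be the convex set of nonnegative $f\in V$ that strictly precede $f^*$.

The sets $E_0,\dots,E_{N+1}$ have empty intersection. By Helly's theorem, a subfamily of at most $K+1$ of them has empty intersection. It includes $E_0$, because all other sets contain the constant $1$. If $E_i$ is not in this subfamily, deleting $x_i$ leaves the least element equal to $f^*$, which lies in $E_i$.

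Thus there are at most $K$ indices $i$ for which the least element of the other $N$ draws lies outside $E_i$. By exchangeability, the last term in (4) has expectation at most $K/(N+1)$. $\square$

## 5 Reduction of entropy by local modification

By *noise* we mean a homogeneous Poisson process $\Pi$ in the plane whose points carry independent uniform directions and independent uniform marks in $[0,1]$. Motions act on locations and directions.

A point process $\eta$ is *local* if $\eta=\Phi(\Pi)$, where $\Phi$ is a Borel map from locally finite noise configurations to patterns that commutes with motions and has some finite *range* $R\in\mathbb N$. This means that membership of $x$ in the output depends only on the noise points at distance less than $R$ from $x$. A local process is stationary, isotropic and finitely dependent. One may use several independent noises, since superposition and the marks encode them in a single one.

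We call $\eta$ *regular* if it satisfies two conditions.

- **(R1)** $\mathbb E\exp(\theta\,|\eta\cap B(0,1)|)<\infty$ for some $\theta>0$.
- **(R2)** The expected number of pairs of distinct points $x,y\in\eta$ with $x\in B(0,1)$ and $|x-y|\le\delta$ is $O(\delta^2)$ as $\delta\to0$.

Both conditions, and the intensity, depend only on the law of $\eta\cap B(0,2)$. Poisson processes, Matérn cluster processes and Matérn hard-core processes of types I and II are local and regular.

**Proposition 5.1.** *Let $\eta$ be local and regular, let $\mathcal S$ be a family of windowed statistics with $\rho(\mathcal S)<\infty$, and let $0<\varepsilon<1$. There are a local, regular process $\eta'$ and a number $t>0$ such that*

a) *$S(\eta')\stackrel{\mathcal D}{=}S(\eta)$ for every $S\in\mathcal S$;*

b) *for all $h\in[\varepsilon,1/\varepsilon]$ and $c\in\mathbb N$, and with $s=\lceil t/h\rceil$, the binary image of $\eta'$ satisfies*
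$$
H(Z^{h,c}[s])\le(\rho(\mathcal S)+\varepsilon)(sh)^2 .
$$

**Proof:** Add $\varphi\mapsto\varphi\cap B(0,2)$ to $\mathcal S$. This does not change $\rho:=\rho(\mathcal S)$, and a) then implies that $\eta'$ is regular and has the intensity $\lambda$ of $\eta$. Let $\eta=\Phi(\Pi)$ have range $R$.

Write $H_2(p)=-p\log p-(1-p)\log(1-p)$. Choose $p\in(0,1/2)$, and then $p'>0$ and $\delta\in(0,1/2)$ with $1/\delta\in\mathbb N$, so that
$$
H_2(p)\le\varepsilon^3/2,\qquad (2/\varepsilon+5)^2p'\le p/4,\qquad 16\lambda\delta(1/\varepsilon+1)\le p/4. \tag{5}
$$
The side length $L$ is chosen last. All asymptotic statements refer to $L\to\infty$.

*Step 1: Labels.* Divide $C_0$ into squares of side $\delta$, and round each point of $\eta\cap C_0$ to the centre of its square. The rounded multiset takes countably many values. It is a function of the noise in the cells $C_z$ with $z\in J:=\{-R,\dots,R\}^2$.

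The Borel $\sigma$-field of noise configurations in one cell is generated by an increasing sequence of finite partitions. By martingale convergence there is therefore a finite partition with the following property. Let $A_z$, the *label* of $C_z$, be the class of the noise in $C_z$, translated to $C_0$. Then the rounded multiset equals a function $\psi((A_z)_{z\in J})$, with values in the finite multisets in $C_0$, with probability at least $1-p'$.

We may assume that all labels have positive probability. Denote the set of labels by $\mathcal A$ and their law by $\pi_0$. We say that $C_z$ is *decoded correctly* if its rounded points are given by $z+\psi((A_{z+y})_{y\in J})$.

*Step 2: One block.* Put
$$
Q^+=[-R,L+R)^2,\qquad Q^-=[R,L-R)^2,\qquad Q^\circ=[2R,L-2R)^2 .
$$
The output of $\Phi$ in $Q$ depends only on the noise in $Q^+$. The output outside $Q$ does not depend on the noise in $Q^-$. Let $I=Q^-\cap\mathbb Z^2$, $\mathcal X=\mathcal A^I$ and $\pi=\pi_0^{\otimes I}$.

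Let $\Theta$ consist of the following independent objects: noise on $Q^+\setminus Q^-$ and, for each $z\in I$ and each label, one sample of noise in $C_z$ conditioned to have that label. For $a\in\mathcal X$, let $\Pi(\Theta,a)$ be the configuration on $Q^+$ that uses in $C_z$ the sample with label $a_z$. If $A$ has law $\pi$ and is independent of $\Theta$, then $\Pi(\Theta,A)$ is ordinary noise on $Q^+$. Put
$$
\omega(a)=\Phi(\Pi(\Theta,a))\cap Q,\qquad U=\bigcup_{a\in\mathcal X}\omega(a).
$$

The pattern $\omega(a)\cap C_z$ depends on at most $|J|$ coordinates of $a$. Hence $U\cap C_z$ is a union of at most $|\mathcal A|^{|J|}$ such patterns. For a cell of $Q$, each of them has the law of $\eta\cap C_z$ conditioned on an event of probability at least $(\min\pi_0)^{|J|}$. By (R1), $\mathbb P(|U\cap C_z|>M)\le c_1e^{-c_2M}$ with positive constants independent of $L$. So $U$ is sparse with probability tending to one.

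Let $\mathcal X_0=\{a:\omega(a)\in\Omega(U)\}$ if $U$ is sparse, and $\mathcal X_0=\emptyset$ otherwise. The pattern $\omega(A)$ has the law of $\eta\cap Q$. By (R2) it has two points closer than $L^{-2}$ with probability $O(L^{-2})$. It has a point that close to $\partial Q$ with probability $O(L^{-1})$. Hence
$$
\mathbb E\,\pi(\mathcal X_0)\to1. \tag{6}
$$

Let $V$ be the space of functions on $\mathcal X_0$ spanned by

- the functions $a\mapsto\mathbf 1\{\omega(a)\in E\}$, where $E$ is a trace of $\mathcal S$ on $U$, and
- all functions of $(a_{z+y})_{y\in J}$, for each cell $C_z\subset Q^\circ$.

It contains the constants, and its dimension is at most $K:=d_L(\mathcal S)+L^2|\mathcal A|^{|J|}$.

For a fixed subset of $\mathcal X$, the set of those $\Theta$ for which it is the preimage of a trace is a projection of a Borel set, and so is universally measurable. Thus $(\mathcal X_0,V)$ is a random variable with finitely many values, and any choice that depends only on it is measurable.

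Put $N=KL$, so that $\log N\le(\rho+o(1))L^2$. Apply Lemma 4.1 conditionally on $\Theta$, with draws independent of $\Theta$. By (6) and Fubini's theorem, there is a *nonrandom* set $G\subset\mathcal X$ with $|G|\le N$ and $\mathbb E\,\alpha(G)=1-o(1)$. We call $G$ the codebook.

Given $\Theta$, draw $A'$ from an admissible $\mu$ that attains $\alpha(G)$. Let $\nu$ be the law of $\Pi(\Theta,A')$, and note that $A'$ is the array of labels of this configuration. The law $\nu$ has three properties.

**(B1)** *For every $S\in\mathcal S$, every motion $g$ and every noise configuration $\sigma$ outside $Q^+$,*
$$
S\big(g\,\Phi(\Pi(\Theta,A')\cup\sigma)\big)\stackrel{\mathcal D}{=}S\big(g\,\Phi(\Pi(\Theta,A)\cup\sigma)\big).
$$
To see this, condition on $\Theta$. Then $\Phi(\Pi(\Theta,a)\cup\sigma)=\omega(a)\cup\zeta$, where $\zeta$ lies outside $Q$ and does not depend on $a$. As $S$ is windowed, $\zeta$ may be taken finite. Consider a level set of $a\mapsto S(g(\omega(a)\cup\zeta))$. The indicator of its part in $\mathcal X_0$ belongs to $V$, and $\mu=\pi$ on the remaining part. So it has the same probability under $\mu$ and $\pi$.

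**(B2)** *Each cell $C_z\subset Q^\circ$ is decoded correctly with probability at least $1-p'$.* Indeed, given $\Theta$, the array $(A'_{z+y})_{y\in J}$ has law $\pi_0^{\otimes J}$. The configuration in these cells is therefore ordinary noise, and Step 1 applies.

**(B3)** *We have $\mathbb P(A'\in G)\to1$.* This holds by the choice of $G$.

*Step 3: A motion-invariant arrangement of blocks.* We use a dead leaves construction. Let $\ell=L+2R$, $q\in\mathbb N$ and $\tau>0$. Around each point of an independent noise of intensity $\tau/(q\ell)^2$, place a square *leaf* of side $q\ell$, oriented by the direction of the point. The mark provides a uniform arrival time and further independent random numbers. Divide each leaf into $q^2$ squares of side $\ell$. Such a square is a *block* if it meets no other leaf with the same or a later time. Blocks are disjoint, and each has the form $gQ^+$ for a motion $g$ specified by its leaf.

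Suppose that a point is covered by a leaf and that no leaf boundary passes within distance $2\ell$ of it. Then it lies in a block of the latest leaf covering it. This happens with probability at least $1-e^{-\tau}-O(\tau/q)$. Fix $\tau$ and $q$, independently of $L$, so that this is at least $1-p/8$.

In each block $gQ^+$, replace $\Pi$ by the image under $g$ of an independent sample from $\nu$, generated from the mark of the leaf. Let $\eta'$ be the result of applying $\Phi$ to the new configuration. All operations have finite range and commute with motions, so $\eta'$ is local.

To prove a), condition on the positions of the blocks. Only finitely many blocks can affect a given $S$. Replace their contents by ordinary noise, one block at a time. By (B1), applied conditionally on everything outside the current block, no replacement changes the law of $S$. After the last replacement, the relevant configuration is ordinary noise.

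*Step 4: Entropy.* Let $t=L^2$. Fix $h$, $c$ and $s$ as in b), and put $\Lambda=[0,sh)^2$. The following estimates are uniform in $h$ and $c$.

At most $(sh+4\ell)^2/\ell^2=(1+o(1))(sh)^2/L^2$ blocks meet $\Lambda$. There is a nonrandom set of $L^{O(1)}$ motions that contains, for each such block $gQ^+$, a motion $\hat g$ with $|\hat gx-gx|\le\delta$ on $Q^+$. Let $\mathcal R$ be the list of the pairs $(\hat g,A')$ over all blocks that meet $\Lambda$ and have $A'\in G$. Counting its possible values gives
$$
H(\mathcal R)\le(1+o(1))\frac{(sh)^2}{L^2}\big(\log N+O(\log L)\big)\le(\rho+o(1))(sh)^2. \tag{7}
$$
For each pair in $\mathcal R$, decode all cells of $Q^\circ$ by $\psi$ and move the result by $\hat g$. Let $\hat Z$ be the binary image of the resulting multiset. It is a function of $\mathcal R$.

For a pixel $i$ in $\Lambda$ we have $\hat Z_i=Z_i$ unless one of the following occurs.

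1. The $1$-neighbourhood of the pixel is not contained in $gQ^\circ$ for any block $gQ^+$.
2. It is so contained, but this block has $A'\notin G$.
3. It is so contained, but a cell of $gQ^\circ$ within distance $1$ of the pixel is decoded incorrectly.
4. The process $\eta'$ has a point within distance $2\delta$ of the boundary of the pixel.

Indeed, if none of these occurs, the decoded points near the pixel are the true points displaced by less than $2\delta$, and no point crosses the boundary of the pixel.

The first event has probability at most $p/8+o(1)$. This is because, by stationarity, the centre of the pixel lies in a block and within distance $3R+h+1$ of its boundary with probability $O(1/L)$. The second event has probability $o(1)$ by (B3). At most $(2h+5)^2$ cells are involved in the third, so by (B2) and (5) it has probability at most $p/4$. The fourth has probability at most $16\lambda\delta(h+1)\le p/4$, since $\eta'$ has intensity $\lambda$.

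Hence $\mathbb P(\hat Z_i\ne Z_i)\le p$ for large $L$. The image is determined by $\mathcal R$ and the $s^2$ indicators of $\hat Z_i\ne Z_i$. By (5) and (7),
$$
H(Z^{h,c}[s])\le H(\mathcal R)+s^2H_2(p)\le\big(\rho+o(1)+\varepsilon/2\big)(sh)^2 .
$$
This proves b) for large $L$. $\square$

## 6 The entropy bound and its sharpness

**Theorem 6.1.** *Let $\eta$ be a local, regular point process in the plane. Let $\mathcal T$ be a family of statistics with $\rho(\mathcal T)<\infty$, and let $k\in\mathbb N$. There is a stationary, isotropic point process $\xi$, mixing of all orders and with the intensity of $\eta$, such that*
$$
\operatorname{Ent}(\xi)\le k\,\rho(\mathcal T)
$$
*and, for all $T_1,\dots,T_k\in\mathcal T$ and all compact convex sets $W_1,\dots,W_k$,*
$$
\big(T_i(\xi\cap W_i)\big)_{i=1}^k\stackrel{\mathcal D}{=}\big(T_i(\eta\cap W_i)\big)_{i=1}^k. \tag{8}
$$

**Proof:** For an integer $r\ge2$, let $\mathcal D_r$ be the family of the maps $\varphi\mapsto\varphi\cap B(x,r)$, $x\in\mathbb R^2$. It has rate zero by Theorem 3.1.

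Put $\xi_0=\eta$ and $r_0=2$. For $j\ge1$, obtain $\xi_j$ from $\xi_{j-1}$ by Proposition 5.1, with $\varepsilon=1/(j+1)$ and
$$
\mathcal S=\mathcal T^{(k)}\cup\mathcal D_{r_{j-1}}^{(j)} .
$$
By Lemma 2.2, $\rho(\mathcal S)\le k\rho(\mathcal T)$. Then choose an integer $r_j>r_{j-1}$ such that $B(0,r_j)$ contains all squares $[0,sh)^2$ occurring in part b) of the proposition.

For $i\ge j$, the processes $\xi_i$ and $\xi_j$ have the same law on every union of $j+1$ discs of radius $r_j$. In particular, the laws of $\xi_j\cap B(0,r_j)$ are consistent. Kolmogorov's extension theorem gives a point process $\xi$ with these restrictions. Every bounded set lies in some $B(0,r_i)$, and therefore
$$
\xi\text{ and }\xi_j\text{ have the same law on every union of }j+1\text{ discs of radius }r_j. \tag{9}
$$

Motion invariance, the intensity and (8) concern bounded sets only, so they pass from the $\xi_j$ to $\xi$. Fix $h$ and $c$. For all large $j$, (9) and part b) of the proposition bound the entropy per unit area of the image of $\xi$ by $k\rho(\mathcal T)+1/(j+1)$. This proves the entropy bound.

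Finally, take finitely many events that depend on bounded sets. By (9) there is one $j$ such that all their translates have the same joint probabilities under $\xi$ and $\xi_j$. As $\xi_j$ is finitely dependent, the translates are independent once they are far enough apart. Every event can be approximated by such events, so $\xi$ is mixing of all orders. $\square$

The next result shows that the bound is attained for $k=1$. It also shows that a small positive rate is not enough for the existence of a zero-entropy process satisfying (8).

**Proposition 6.2.** *Let $\eta$ be a Poisson process of intensity $\lambda$.*

a) *There are families of arbitrarily small rate for which every stationary $\xi$ satisfying (8) with $k=1$ has $\operatorname{Ent}(\xi)>0$.*

b) *There is a family with $\rho(\mathcal T)=\lambda$ for which every such $\xi$ has $\operatorname{Ent}(\xi)\ge\rho(\mathcal T)$.*

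**Proof:** Let $\mathcal T$ consist of one statistic, the whole binary image with $c=1$ on the standard grid of mesh $h$. For each motion, the image of $\omega$ on the moved grid is a digest, and at most $(L+4h)^2/h^2$ pixels meet $Q$. Together with (2), this gives $\rho(\mathcal T)\le h^{-2}\log2$.

If $\xi$ satisfies (8), its pixels are independent and white with probability $e^{-\lambda h^2}$. Hence $\operatorname{Ent}(\xi)\ge h^{-2}H_2(e^{-\lambda h^2})>0$. Taking $h$ large proves a). For $\lambda h^2=\log 2$ we obtain $\operatorname{Ent}(\xi)\ge\lambda\ge\rho(\mathcal T)$. Applying this to the process of Theorem 6.1 shows that $\rho(\mathcal T)=\lambda$. $\square$

## 7 Consequences for tests of CSR

**Theorem 7.1.** *Fix $\lambda>0$, $k\in\mathbb N$ and $w\ge2$. There is a stationary, isotropic point process $\xi$ in the plane, of intensity $\lambda$ and mixing of all orders, with the following properties.*

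a) *Any $k$ statistics from (S1)–(S5), evaluated in any compact convex windows, have the same joint distribution as under the Poisson process of intensity $\lambda$.*

b) *$\operatorname{Ent}(\xi)=0$. In every binary image, the colour of a pixel is almost surely a function of the colours of the pixels that precede it lexicographically.*

c) *For every bounded Borel set $B$, the pattern $\xi\cap B$ is almost surely a function of $\xi\setminus B$.*

d) *If $\mathcal P$ is a homogeneous Poisson process and $(\xi,\mathcal P)$ is jointly stationary, then $\xi$ and $\mathcal P$ are independent.*

**Proof:** Theorems 3.1 and 6.1 give a) and $\operatorname{Ent}(\xi)=0$. By motion invariance, the images on all grids have entropy zero. The entropy per site of a stationary finite-valued field on $\mathbb Z^2$ is the conditional entropy of one site given its lexicographic past (Georgii, 2011, Chapter 15). This proves b).

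For c), take the standard grid of mesh $2^{-j}$, the threshold $c=1$, and a finite square of pixels covering $B$. Going through this square in lexicographic order, b) recovers all its colours from the colours outside it. These are functions of $\xi\setminus B$. The images for $j=1,2,\dots$ together determine $\xi$.

Assertion d) is an instance of the disjointness principle of Furstenberg (1967), and we include the short argument. Let $Z$ and $Z'$ be the images of $\xi$ and $\mathcal P$ with mesh $2^{-j}$ and $c=1$. Tile a square of side $qs$ pixels by $q^2$ squares of side $s$. The restrictions of $Z'$ to the tiles are independent. By the chain rule and joint stationarity, the mutual information satisfies
$$
q^2\,\mathrm I(Z'[s];Z[s])\le \mathrm I(Z'[qs];Z[qs])\le H(Z[qs])=o(q^2).
$$
Hence $Z$ and $Z'$ are independent. Their $\sigma$-fields increase with $j$ to those of $\xi$ and $\mathcal P$. $\square$

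Property c) is known as maximal rigidity. Other processes with this property are given by Klatt and Last (2022) and Björklund (2026).

In the setting of Ebner et al. (2018), one observes points with intensity $\lambda$ in $[0,1]^2$. Their functionals for $m^2$ bins and threshold $c$ are denoted by $A_{m,c}$, $P_{m,c}$ and $\chi_{m,c}$.

**Corollary 7.2.** *Let $\xi$ be the process of Theorem 7.1 with intensity one, and observe $(\lambda^{-1/2}\xi)\cap[0,1]^2$. For every $\lambda>0$ and all $m_1,\dots,m_k$, the number of points and the array*
$$
\big(A_{m_i,c},\,P_{m_i,c},\,\chi_{m_i,c}\big)_{1\le i\le k,\ c\in\mathbb N}
$$
*have the same joint distribution as under $H_0$ with intensity $\lambda$. Every test based on them, randomized or not, rejects with exactly its null probability.*

**Proof:** These quantities are functions of the histograms of $\xi\cap[0,\sqrt\lambda]^2$ on the grids of mesh $\sqrt\lambda/m_i$. Apply Theorem 7.1 a). $\square$

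The corollary covers the statistics $T_A$, $T_P$, $T_\chi$, $T_c$ and $\widetilde T_c$ of Ebner et al., and their proposals $\max_cT_c$ and $\sum_cT_c$. It covers Monte Carlo calibration and estimation of $\lambda$ by the number of points. By conditioning on that number, it also covers any choice of $m$ as a function of it. None of these tests is consistent against $\xi$, whatever the limiting regime for $\lambda$ and $m$. A single application of Proposition 5.1 with small $\varepsilon$ shows that the same is true for a finitely dependent non-Poisson alternative.

Other summaries are matched by the same process. By (S1), its factorial moment measures up to order $k$ and its empty space function are those of the Poisson process. By (S3), the quadrat count statistic has its exact null distribution for every number of square quadrats.

For $k\ge4$, consider the union of rings on which the functionals of Pabst et al. (2026) are based. Its intersection with a unit disc is determined by the points near two concentric circles and the counts inside them. By (S1) and (S2), this intersection has the Poisson law for every pair of radii.

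## 8 Further comments and conclusions

Sensitivity to correlations of all orders does not make a summary characterize CSR. If the summary has information rate zero, even its exact distribution in all convex windows is compatible with zero entropy. By Theorems 3.1 and 6.1, the same holds when the null model is a Matérn cluster or hard-core process. Consistency theorems for such tests must therefore restrict the alternatives or let the complexity of the statistic grow.

The process of Theorem 7.1 depends on $k$ and $w$, and this cannot be avoided. The counts in arbitrarily many rectangles determine the law of a point process, and so do its restrictions to arbitrarily large discs. In particular, we make no claim about procedures that search through an unbounded number of unrelated grids. The results also do not affect the power observed against the usual parametric alternatives.

The following questions remain open.

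- Our construction gives no useful bound on the size of a window in which the lack of randomness becomes visible. For $k=1$ and $w=2$, it would be interesting to know how small this window can be.
- The list (S1)–(S5) contains neither the area and perimeter of a union of discs in a large window nor complete persistence diagrams. We do not know whether their exact distributions, at all radii and in all convex windows, can be matched at zero entropy.
- The proof uses the finite range of the null model. We do not know whether Theorem 6.1 extends to Gibbs or determinantal processes.
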